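\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Example}[theorem]{Example}
\newenvironment{definition}{\begin{Definition}\begin{em}}{\end{em}\end{Definition}}
\newenvironment{example}{\begin{Example}\begin{em}}{\end{em}\end{Example}}
\newproof{proof}{Proof}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\myend}{\mbox{}\hfill{\footnotesize$\blacksquare$}}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\fequiv}{\Leftrightarrow}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Sens}{\mathit{Sens}}
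\newcommand{\Root}{\mathit{root}}
\newcommand{\col}{\mathit{col}}
\newcommand{\mask}{\mathit{mask}}
\newcommand{\probe}{\mathit{probe}}
\newcommand{\blank}{\mathit{blank}}
\newcommand{\row}{\mathit{row}}
\newcommand{\full}{\mathit{full}}

\journal{arXiv}

\begin{document}
\sloppy

\begin{frontmatter}

\title{The Greatest Fuzzy Auto-Bisimulation over Heyting Algebras:\\ Near-Tight Cubic Bounds on the Number of Algebra Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greatest fuzzy auto-bisimulation of a fuzzy labeled graph measures how similar its vertices are. Under the G\"odel semantics, Nguyen showed that a compact representation of it can be computed in near-linear time. This improved the earlier bound $O((m+n)n)$ for graphs with $n$ vertices and $m$ non-zero edges. The G\"odel structure is a linearly ordered Heyting algebra, and fuzzy bisimulations, in their formulation with joins, make sense over every Heyting algebra.

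In this paper, we prove that the improvement does not extend to that setting for algorithms that form new degrees only by meet, join and implication. For all large $n$ and all $n\le m\le n^2$, there are a finite Heyting algebra and a graph over it, with at most $n$ vertices and $m$ non-zero edges, for which obtaining one particular similarity degree takes $\Omega(mn/\log^{12}n)$ such operations. The bound uses no complexity assumption, and it holds when comparisons and all other computation are free. We also show that, for a fixed signature, $O(n^3\log n)$ operations suffice to compute all similarity degrees over any Heyting algebra, improving the $O(n^4)$ bound of fixpoint iteration. The worst-case number of operations is therefore $n^3$ up to polylogarithmic factors.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Bisimilarity is the standard way to say that two states of a graph-based structure behave alike. When edges and labels hold only to some degree, its role is taken by the greatest fuzzy bisimulation, which assigns a degree of similarity to each pair of vertices. Degrees are often drawn from the G\"odel structure, the interval $[0,1]$ with the minimum as conjunction. More generally, they can be drawn from a Heyting algebra, where conjunction is still the meet but two degrees may be incomparable. Such degrees occur in many-valued modal logic~\cite{EKN}, in fuzzy automata~\cite{CIDB}, and in models of software product lines, where an edge carries the set of configurations that enable it~\cite{BKKS}.

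We ask how many operations on degrees are needed to compute the greatest fuzzy bisimulation when the order of the degrees is not linear.

\subsection{Related Work}

Let $n$, $m$ and $l$ count the vertices, the non-zero edges and the distinct edge degrees of the input. For the G\"odel structure, Nguyen and Tran~\cite{NT} computed the greatest fuzzy bisimulation in time $O((m+n)n)$. Nguyen~\cite{Nguyen} represented it by a tree of nested blocks, called a fuzzy partition, and computed that tree in time $O((m\log l+n)\log n)$.

\'Ciri\'c {\em et al.}~\cite{CIJD} gave an iterative method for arbitrary complete residuated lattices, with sufficient conditions for termination. Beohar {\em et al.}~\cite{BKKS} studied fixpoint iteration over finite Heyting algebras and implemented the operations with binary decision diagrams. They observed that $n$ iterations suffice, each consisting of a few matrix products. This amounts to $O(n^4)$ operations, or $O((m+n)n^2)$ if only non-zero edges are scanned. These are the best general bounds we know.

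For crisp graphs, lower bounds of order $(m+n)\log n$ are known for partition refinement algorithms~\cite{BBG,GMV}. Chatterjee {\em et al.}~\cite{CDHL} used communication complexity to bound the number of set operations in symbolic algorithms for other graph problems. Je\v{r}\'abek~\cite{Jerabek} proved lower bounds on the size and the implication depth of intuitionistic formulas in various fragments. We know of no earlier lower bound for fuzzy bisimulation over Heyting algebras that exceeds the number of input and output degrees by a polynomial factor.

\subsection{Motivation and Our Contributions}

The algorithm of~\cite{Nguyen} uses two properties of the G\"odel structure: conjunction is the meet, and the order is linear. Its particular data structure needs both. One might still hope that, with only the first property, some other representation could be built and queried in near-linear time. We rule this out for algorithms that treat degrees as an abstract data type. Our results are the following.

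\begin{itemize}
\item For large $n$ and $n\le m\le n^2$, there is a graph over a finite Heyting algebra in which one similarity degree takes $\Omega(mn/\log^{12}n)$ applications of $\wedge$, $\vee$ and $\imp$ to generate from $0$, $1$ and the degrees of the graph (Theorem~\ref{thm:lower}). Thus even the older bound $O(mn)$ cannot be beaten by a polynomial factor, at any density. The same holds over one fixed algebra, that of the open subsets of the real line (Corollary~\ref{cor:real}).
\item For a fixed signature, $O(n^3\log n)$ operations suffice to compute all similarity degrees over any Heyting algebra (Theorem~\ref{thm:upper}). For dense graphs, this matches the lower bound up to polylogarithmic factors.
\end{itemize}

The lower bound concerns a single input, so it applies to adaptive and randomized algorithms. It counts algebra operations. It does not bound the running time of an algorithm that builds its answer by manipulating an encoding of the degrees.

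The idea of the lower bound is as follows. An element of a finite Heyting algebra is an upward closed set of {\em worlds}. An operation acts on all worlds at once, and each world receives at most one bit from the worlds above it. We stack nearly $n$ layers of worlds. Each layer conveys a random address to the next one through a few {\em messengers}, hidden among many {\em decoys}. Which worlds are messengers depends on the contents of a table of nearly $m$ bits at the previous address. The greatest bisimulation performs all these lookups. A program, however, has fixed operands, and must read much of the table again for each new address. Until it has done so, the decoys mask everything the messengers send.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions and the cost model. Section~\ref{sec:net} introduces the graphs that we use as circuits. Section~\ref{sec:skel} describes the hard inputs in terms of a memory component. Section~\ref{sec:impl} builds that component and proves the lower bound. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:conc} concludes.

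\section{Preliminaries}\label{sec:prel}

\subsection{Heyting Algebras}

A {\em Heyting algebra} $H$ is a bounded distributive lattice with an operation $\imp$ such that $a\wedge b\le c$ iff $a\le(b\imp c)$. We write $a\fequiv b$ for $(a\imp b)\wedge(b\imp a)$.

Let $W$ be a finite poset, whose elements we call {\em worlds}. Its upward closed subsets form a Heyting algebra $\Up(W)$ under intersection, union and
\[ (A\imp B)=\{w\in W\mid \text{every } v\ge w \text{ that lies in } A \text{ lies in } B\}. \]
By Birkhoff's representation theorem, every finite Heyting algebra has this form.

\subsection{Fuzzy Bisimulations}

A {\em fuzzy graph over $H$} is a structure $G=\tuple{V,E,L,\SV,\SE}$ with finite sets $V$, $\SV$, $\SE$ of vertices, vertex labels and edge labels, and with maps $E:V\times\SE\times V\to H$ and $L:V\to(\SV\to H)$. The values of $E$ and $L$ are the {\em degrees of $G$}. The {\em signature} $\tuple{\SV,\SE}$ has constant size.

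\begin{definition}
A map $Z:V\times V\to H$ is a {\em fuzzy (auto-)bisimulation} of $G$ if, for all values of the free variables,
\begin{align}
Z(x,x') &\le (L(x)(p)\fequiv L(x')(p)), \label{eq:b1}\\
Z(x,x')\wedge E(x,r,y) &\le \textstyle\bigvee_{y'\in V}(E(x',r,y')\wedge Z(y,y')), \label{eq:b2}\\
Z(x,x')\wedge E(x',r,y') &\le \textstyle\bigvee_{y\in V}(E(x,r,y)\wedge Z(y,y')). \label{eq:b3}
\end{align}
The greatest fuzzy bisimulation of $G$ is denoted by $Z_G$.
\end{definition}

Conditions~\eqref{eq:b2} and~\eqref{eq:b3} are those of~\cite{CIDB,BKKS}. In~\cite{Nguyen} the joins are replaced by existential quantifiers, which gives the same notion when $H$ is linear.

Suppose $H=\Up(W)$ and $w\in W$. Let $G_w$ be the crisp graph formed by the edges and labels whose degrees contain $w$, and let $Z_w=\{(x,x')\mid w\in Z(x,x')\}$. Giving $Z$ is the same as giving relations $Z_w$ with $Z_w\subseteq Z_v$ whenever $w\le v$. The first assertion below is essentially~\cite[Theorem~3]{BKKS}.

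\begin{lemma}\label{lem:worlds}
Let $G$ be a fuzzy graph over $\Up(W)$.
\begin{enumerate}
\item $Z$ is a fuzzy bisimulation of $G$ iff each $Z_w$ is a crisp bisimulation of $G_w$.
\item $Z=Z_G$ exists, and each $Z_w$ is an equivalence relation.
\item Let $Z=Z_G$ and $\SV=\emptyset$, and let all edges leaving $x$ and $x'$ have degree $0$ or $1$. Then $(x,x')\in Z_w$ iff, for each $r$, the $r$-successors of $x$ and of $x'$ meet the same classes of~$Z_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions~\eqref{eq:b2} and~\eqref{eq:b3} can be read world by world. Condition~\eqref{eq:b1} says that vertices related at $w$ have equal labels at every $v\ge w$. Since $Z_w\subseteq Z_v$, it is enough to require this for $v=w$. This proves the first assertion. Fuzzy bisimulations therefore include the identity and are closed under worldwise union, converse and composition, which gives the second. In the third, the condition is clearly necessary. If it holds, adding $(x,x')$ to every $Z_v$ with $v\ge w$ yields a fuzzy bisimulation, so the pair was already there.
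\myend
\end{proof}

\begin{example}
Let $W$ consist of incomparable worlds $v_1,v_2$ and a world $w$ below both. Let $G$ have no edges and three vertices $x,y,z$, carrying one label with degrees $\emptyset$, $\{v_1\}$, $\{v_2\}$, respectively. The classes of $Z_G$ are $\{x,z\},\{y\}$ at $v_1$ and $\{x,y\},\{z\}$ at $v_2$, so they are not nested. At $w$ all three vertices are separated, although they look alike in $G_w$. A world inherits every separation made above it.
\myend
\end{example}

\subsection{Programs and Cost}

A {\em program of length $s$} is a sequence of $s$ instructions, each applying $\wedge$, $\vee$ or $\imp$ to two operands. An operand is $0$, $1$, an input $E(x,r,y)$ or $L(x)(p)$, or the result of an earlier instruction. Given $G$, the {\em cost} of $a\in H$ is the least length of a program whose last instruction yields $a$ on $G$.

Consider any algorithm that obtains new elements of $H$ only through these operations. The operations performed during one run form a program. Hence cost bounds their number from below, whatever tests, random choices or intermediate representations the algorithm uses.

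\section{Networks}\label{sec:net}

In Sections~\ref{sec:net}--\ref{sec:impl}, $\SV=\emptyset$ and $\SE=\{1,2,3\}$. An $r$-edge is an edge labeled by $r$. Edges that we mention have degree $1$ unless stated otherwise, and all other edges have degree $0$.

A {\em pair vertex} $\tuple{x,y}$ has a 1-edge to $x$ and a 2-edge to $y$. A {\em set vertex} $[X]$ has a 1-edge to each member of $X$. We also write it by listing the members in brackets. The {\em numerals} are the set vertices $\bar 0=[\,]$ and $\overline{j+1}=[\,\bar j\,]$. They are pairwise non-bisimilar.

A {\em wire} is an ordered pair of vertices. A {\em terminal} is a wire $(x,x')$ of two fresh vertices, each with a 3-edge to a numeral that no other terminal uses for this purpose. Terminals are of two kinds.
\begin{itemize}
\item In a {\em sensor of degree $e$}, both vertices have a 1-edge to $\bar 0$. The edge from $x$ has degree $1$, and the edge from $x'$ has degree $e$.
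\item In a {\em relay of degree $e$ with source $(y,y')$}, there are 1-edges of degree $e$ from $x$ to $y$ and from $x'$ to $y'$.
\end{itemize}
A {\em network} is built by first creating the terminal vertices and then adding pair and set vertices, each with edges only to vertices created earlier. The edges of terminal vertices may lead anywhere, so a network can have cycles.

For a set $S$ of terminals, define an equivalence $\sim_S$ by recursion on the order of creation. A terminal vertex is equivalent only to itself and, if its terminal is not in $S$, to its partner. Two other vertices are equivalent iff, for each label, their successors meet the same classes. A wire $(x,x')$ {\em fires under $S$} if $x\not\sim_S x'$. Firing is monotone in $S$, and a terminal fires iff it belongs to $S$.

For a network over $\Up(W)$, let $\Sens_w$ be the set of sensors whose degrees omit $w$. A family $(S_w)_{w\in W}$ of sets of terminals is {\em closed} if:
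\begin{enumerate}
\item[(a)] $S_v\subseteq S_w$ whenever $w\le v$;
\item[(b)] $\Sens_w\subseteq S_w$;
\item[(c)] $S_w$ contains each relay whose degree contains $w$ and whose source fires under $S_w$.
\end{enumerate}

\begin{lemma}\label{lem:closed}
Let $G$ be a network over $\Up(W)$, and let $S^*_w$ be the set of terminals $(x,x')$ with $w\notin Z_G(x,x')$. Then $(S^*_w)$ is the least closed family.
\end{lemma}

\begin{proof}
Let $Z=Z_G$. Because of the 3-edges, $Z_w$ relates a terminal vertex at most to itself and its partner. By Lemma~\ref{lem:worlds}(3), $Z_w$ obeys the recursion defining $\sim_{S^*_w}$, so the two relations are equal. Property (a) holds because $Z(x,x')$ is upward closed. Properties (b) and (c) follow by matching the 1-edges of a terminal in $G_w$.

Conversely, let $(S_w)$ be closed. By (a), the relations $\sim_{S_w}$ grow with $w$. Each is a bisimulation of $G_w$: for terminal vertices this follows from (b) and (c), and for the other vertices from the definition. By Lemma~\ref{lem:worlds}(1), $\sim_{S_w}$ is contained in $Z_w$. Hence $S^*_w\subseteq S_w$.
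\myend
\end{proof}

Networks can simulate gates, as in the P-completeness proof for bisimilarity~\cite{BGS}. Given wires $(x,x')$ and $(y,y')$, consider the wires
\[ (\tuple{x,y},\tuple{x',y'}) \qquad\text{and}\qquad \bigl([\tuple{x,y},\tuple{x',y'}],\ [\tuple{x,y'},\tuple{x',y}]\bigr). \]
The first fires iff at least one of the given wires fires, and the second fires iff both do. Also, $(\bar0,\bar0)$ never fires and $(\bar0,\bar1)$ always does. So any monotone Boolean circuit can be applied to wires, with $O(1)$ vertices and edges per gate.

A {\em literal} $(j,b)$ is the statement that bit $j$ of a string equals $b$. A {\em register} for strings of a given length has one wire for each literal. Under $S$, it is {\em idle} if none of its wires fires, and it {\em holds} a string if exactly the wires of the true literals fire.

\section{The Skeleton of the Construction}\label{sec:skel}

Fix integers $1\le\nu\le\lambda$, with $\lambda$ sufficiently large, and put $\Lambda=2^\lambda$, $N=2^\nu$ and $M=\Lambda N$. All implied constants are absolute.

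\subsection{Specification of the Memory}

A {\em request} is a triple $(d,\xi,\eta)\in\bits^\lambda\times\bits^\nu\times\bits^\nu$. Its {\em bank} is the string of the first $\lambda-\nu$ bits of $d$, and its {\em cell} is the triple formed by its bank, $\xi$ and $\eta$. There are $M$ cells, and a uniformly random request has a uniformly random cell. A {\em table} $D$ assigns a bit to each cell.

Requests are placed at {\em ports} $\pi\in\bits^\lambda$. The {\em route} of $(d,\xi,\eta)$ from $\pi$ consists of the {\em nodes}
\[ (j,\ d_1\ldots d_j\,\pi_{j+1}\ldots\pi_\lambda), \qquad 0\le j\le\lambda. \]
Two requests at different ports {\em conflict} if their routes share a node, or if they have the same bank and agree in $\xi$ or in $\eta$. The next lemma is proved in Section~\ref{sec:impl}.

\begin{lemma}\label{lem:memory}
Let a table $D$ and a request register for each port be given. By adding $O(\Lambda\lambda^2)$ pair and set vertices and $O(\Lambda\lambda^2+M\lambda)$ edges, one can provide each port with a one-bit answer register so that the following holds under every $S$. If each request register is idle or holds a request, and no two of these requests conflict, then the answer register of each non-idle port holds the value of $D$ at the requested cell.

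The table determines only whether certain edges have degree $0$ or $1$. All these edges are included in the count.
\end{lemma}

\subsection{The Hard Inputs}

Define
\[ k=25\lambda,\qquad q=k(\lambda+2\nu),\qquad \mu=\lceil\log_2(4k\lambda)\rceil,\qquad h=\lfloor 2^{\lambda-\mu}/k\rfloor. \]
Then $h=\Theta(\Lambda/\lambda^3)$ and $hq\le\Lambda$. There are $h$ {\em phases}, and each has its own $k$ ports, chosen among those that begin with $\mu$ zeros. An {\em address} $a\in\bits^q$ is a list of $k$ requests, and $z(a)\in\bits^k$ lists the values of $D$ at their cells. A sequence of addresses $a_1,\ldots,a_i$ is {\em admissible} if no conflict arises when they are placed at the ports of phases $1,\ldots,i$.

\begin{lemma}\label{lem:adm}
If $i\le h$ and $a_1,\ldots,a_{i-1}$ is admissible, then at least $3/4$ of all addresses extend it to an admissible sequence.
\end{lemma}

\begin{proof}
Put a random request at a port $\pi$ of phase $i$, and fix the requests at the other ports arbitrarily. For $\mu<j\le\lambda$, at most $2^{j-\mu-1}$ ports in use differ from $\pi$ for the last time at position $j$. The route from such a port can meet the route from $\pi$ only if the two strings $d$ agree in their first $j$ bits, which has probability $2^{-j}$. Agreement with a given request in bank and $\xi$ has probability $2^{-\lambda}$, and likewise for $\eta$. The probability of a conflict involving $\pi$ is therefore at most $\lambda2^{-\mu-1}+2\cdot2^{-\mu}\le\lambda 2^{-\mu}\le 1/(4k)$. Sum over the $k$ ports of the phase.
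\myend
\end{proof}

A {\em key} is a string $u=u_0u_1\ldots u_k$ of bits. For $z\in\bits^k$, let
\[ \chi(u,z)=u_0+u_1z_1+\cdots+u_kz_k \pmod 2. \]
For every $z$, exactly half of the keys have $\chi(u,z)=1$. Below, $c$ ranges over the $2q$ literals of an address.

\medskip\noindent{\bf The network.} It consists of the memory for $D$ and of the following parts for each phase $i$.
\begin{itemize}
\item Relays $\rho_{i,c}$, which form the request registers of the ports of phase $i$. The answer registers of these ports form a register $A_i$ of length $k$.
\item Sensors $\sigma_{i,c}$, and a register $Q_i$ for keys that consists of further sensors.
\item A monotone circuit of size $O(k)$ whose output, when $Q_i$ holds $u$ and $A_{i-1}$ holds $z$, fires iff $\chi(u,z)=1$. It exists because registers supply both literals of each bit.
\end{itemize}
The source of $\rho_{i,c}$ fires iff both $\sigma_{i,c}$ and the output of this circuit fire. The register $A_0$ always holds $0^k$, and ports belonging to no phase are always idle. As $hq\le\Lambda$, the whole network obeys the size bounds of Lemma~\ref{lem:memory}.

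\medskip\noindent{\bf The worlds.} They are produced by a random experiment. Choose $D$ uniformly and put $z^0=0^k$. Then, for $i=1,\ldots,h$:
\begin{enumerate}
\item for each $c$ independently, choose a uniformly random key $u^{i,c}$ with $\chi(u^{i,c},z^{i-1})=1$;
\item choose $a_i$ uniformly among the admissible extensions of $a_1,\ldots,a_{i-1}$, and put $z^i=z(a_i)$.
\end{enumerate}
Layer $i$ of the poset $W$, for $1\le i\le h$, consists of
\begin{itemize}
\item the {\em decoys} $(i,c,u)$, for all $c$ and all $u$ with $\chi(u,z^{i-1})=0$;
\item the {\em messengers} $(i,c,u^{i,c})$, for the literals $c$ that are true of $a_i$.
\end{itemize}
Layer $h+1$ consists of one world, $\Root$. We put $w<v$ iff $w$ lies in a later layer than $v$.

\medskip\noindent{\bf The degrees.} The degree of $\rho_{i,c}$ is the union of layers $1,\ldots,i$. The degree of a sensor of phase $i$ contains all earlier layers and is disjoint from all later ones. Within layer $i$, the degree of $\sigma_{i,c}$ omits exactly the worlds of the form $(i,c,u)$. The degree of the sensor $(j,b)$ of $Q_i$ omits exactly the worlds of layer $i$ whose key has $u_j=b$.

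Note that whether a given edge is present at $(i,c,u)$ depends only on $i$, $c$, $u$ and $D$. Whether it is present at $\Root$ depends only on $D$.

\begin{lemma}\label{lem:value}
In the resulting graph, $\rho_{i,c}\in S^*_{\Root}$ iff $c$ is true of $a_i$.
\end{lemma}

\begin{proof}
Let $R_i$ be the set of relays $\rho_{j,c}$ with $j\le i$ and $c$ true of $a_j$. Consider a world $w$ of layer $i\le h$ and a set $S$ with
\[ \Sens_w\cup R_{i-1}\subseteq S\subseteq\Sens_w\cup R_h. \]
By Lemma~\ref{lem:memory}, $A_{i-1}$ holds $z^{i-1}$ under both extreme sets. By monotonicity it does so under $S$. If $w=(i,c',u)$, then $Q_i$ holds $u$, and $\sigma_{i,c}$ fires iff $c=c'$. Therefore
\begin{equation}\label{eq:src}
\text{the source of $\rho_{i,c}$ fires under $S$ iff $w$ is a messenger with literal $c$.}
\end{equation}

The family $S_w=\Sens_w\cup R_h$ is closed. Only (c) needs checking. At a world of a layer before $i$, the sensor $\sigma_{i,c}$ does not fire, and so neither does the source of $\rho_{i,c}$. In layer $i$, by~\eqref{eq:src}, that source fires only if $\rho_{i,c}\in R_h$. Lemma~\ref{lem:closed} now gives $S^*_w\subseteq\Sens_w\cup R_h$.

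Conversely, we show by induction on $i$ that $R_i\subseteq S^*_w$ for all $w$ in layers after $i$. This is trivial for $i=0$. If $w$ is a messenger of layer $i$ with literal $c$, the induction hypothesis lets us apply~\eqref{eq:src} to $S=S^*_w$. So $\rho_{i,c}\in S^*_w$ by (c), and (a) passes this relay to all later layers.
\myend
\end{proof}

\section{Construction Details and Complexity Analysis}\label{sec:impl}

\subsection{Memory Banks}

We first build one bank. It stores $N^2$ bits in its edges and has only $O(N\nu^2)$ vertices.

\begin{lemma}\label{lem:bank}
Let $N$ registers $P_d$ of length $2\nu$ and a map $D:\bits^\nu\times\bits^\nu\to\bits$ be given. With $O(N\nu^2)$ vertices and $O(N^2\nu)$ edges one can build one-bit registers $O_d$ with the following property. Suppose that, under $S$, each $P_d$ is idle or holds a pair $(\xi^d,\eta^d)$, with the $\xi^d$ pairwise distinct and the $\eta^d$ pairwise distinct. Then $O_d$ holds $D(\xi^d,\eta^d)$ whenever $P_d$ is not idle. The map $D$ determines only whether certain of the counted edges have degree $0$ or $1$.
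\end{lemma}

\begin{proof}
Write $\sim$ for $\sim_S$, number the registers by $d=1,\ldots,N$, and call $d$ {\em active} if $P_d$ is not idle. Let $\ell$ range over the $4\nu$ literals and two further statements, $\top$ (true) and $\bot$ (false).

{\em Step 1: turning a register into a partition.} Fix $d$. We build vertices $v_d(\ell)$ that are all equivalent if $d$ is not active. If $d$ is active, they form two classes, according to the truth of $\ell$ for the string held by $P_d$.

Let $v^0(\ell)$ be $\bar1$ if $\ell$ is true of the all-zero string, and $\bar0$ otherwise. For $j=1,\ldots,2\nu$, proceed as follows. Let $(x_b,x'_b)$ be the wire of $P_d$ for the literal $(j,b)$. Put $\ell^0=\ell$, and let $\ell\mapsto\ell^1$ exchange $(j,0)$ with $(j,1)$ and fix all other statements. Define
\[ g_b(\ell)=[\tuple{v^{j-1}(\ell^b),x'_b},\ \tuple{v^{j-1}(\top),x_b},\ \tuple{v^{j-1}(\bot),x_b}], \qquad v^j(\ell)=\tuple{g_0(\ell),g_1(\ell)}. \]
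Suppose that each $v^{j-1}(\ell)$ is equivalent to $v^{j-1}(\top)$ or to $v^{j-1}(\bot)$. If $(x_b,x'_b)$ does not fire, the first member of $g_b(\ell)$ is equivalent to one of the other two, so all the $g_b(\ell)$ are equivalent. If it fires, then $g_b(\ell_1)\sim g_b(\ell_2)$ iff $v^{j-1}(\ell_1^b)\sim v^{j-1}(\ell_2^b)$.

By induction on $j\ge1$, the vertices $v^j(\ell)$ are thus all equivalent when $d$ is not active. When $d$ is active, they are classified by the truth of $\ell$ for the string that has the first $j$ bits of $P_d$ and zeros elsewhere. In both cases the supposition carries over to the next step. Put $v_d(\ell)=\tuple{v^{2\nu}(\ell),\bar d}$, so that vertices with different $d$ are inequivalent.

{\em Step 2: columns.} We define four kinds of set vertices, called {\em columns}.
\begin{itemize}
\item $\mask_\xi$ contains, for every $d$, the vertex $v_d(\top)$ and the vertices $v_d(\ell)$ for the $\nu$ literals saying that the first half of the string is $\xi$.
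\item $\col_\eta$ is defined in the same way for the second half and $\eta$.
\item $\blank$ contains $v_d(\top)$ and $v_d(\bot)$ for every $d$.
\item $\probe_d$ has the same members as $\blank$, except for $v_d(\bot)$.
\end{itemize}
A column meets every class of the vertices $v_d(\ell)$, except possibly the class of $v_d(\bot)$ for an active $d$. The columns that miss this class are exactly those in
\[ C_d=\{\probe_d,\ \mask_{\xi^d},\ \col_{\eta^d}\}. \]
By the distinctness assumption, the sets $C_d$ are disjoint. Among the columns, each $C_d$ is therefore a class, and all remaining columns are equivalent to $\blank$.

{\em Step 3: rows.} Let the set vertex $\full$ contain $\blank$ and all the $\mask_\xi$. It meets every class of columns. For $b\in\bits$, let the set vertex $\row_{\xi,b}$ contain $\blank$, all $\mask_{\xi'}$ with $\xi'\ne\xi$, and all $\col_\eta$ with $D(\xi,\eta)\ne b$. This is the only use of $D$. For active $d$, the vertex $\row_{\xi^d,b}$ meets every class of columns other than $C_d$, and it meets $C_d$ iff $D(\xi^d,\eta^d)\ne b$. Hence
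\[ \row_{\xi^d,b}\not\sim\full \quad\text{iff}\quad D(\xi^d,\eta^d)=b. \]

{\em Step 4: answers.} Let $X_b=\{\tuple{\row_{\xi,b},\mask_\xi}\mid\xi\in\bits^\nu\}$. The wire of $O_d$ for the value $b$ is
\[ \bigl([X_b],\ [X_b\cup\{\tuple{\full,\probe_d}\}]\bigr). \]
It fires iff no member of $X_b$ is equivalent to $\tuple{\full,\probe_d}$. For active $d$, the only candidate is the member with $\xi=\xi^d$. So the wire fires iff $D(\xi^d,\eta^d)=b$.

Step 1 uses $O(N\nu^2)$ vertices and edges. The other steps use $O(N)$ vertices and $O(N^2\nu)$ edges, counting all potential edges from rows to columns.
\myend
\end{proof}

\subsection{Routing}

We now prove Lemma~\ref{lem:memory}, using a butterfly network. Give each node $(j,\alpha)$, with $0\le j\le\lambda$ and $\alpha\in\bits^\lambda$, a request register and an answer register. Those of $(0,\pi)$ are the registers of port $\pi$. Call $(j-1,\alpha')$ a {\em predecessor} of $(j,\alpha)$, and the latter a {\em successor} of the former, if $\alpha$ and $\alpha'$ agree outside position $j$.

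A request wire of $(j,\alpha)$ fires iff, at one of the two predecessors, both the corresponding wire and the wire for ``$d_j=\alpha_j$'' fire. The routes are disjoint, so by induction on $j$ each node on a route holds the request of that route, and all other nodes are idle.

For each bank, apply Lemma~\ref{lem:bank} to the $(\xi,\eta)$-parts of the registers of its $N$ nodes $(\lambda,d)$, and to the corresponding part of the table. The absence of conflicts gives the distinctness assumption. The registers $O_d$ serve as the answer registers of these nodes.

An answer wire of $(j-1,\alpha')$ fires iff, for one of its two successors $(j,\alpha)$, both the corresponding answer wire of $(j,\alpha)$ and the wire of $(j-1,\alpha')$ for ``$d_j=\alpha_j$'' fire. Thus each answer travels back along its route.

There are $O(\Lambda\lambda)$ nodes with $O(\lambda)$ gates each, and $\Lambda/N$ banks. This gives the stated bounds and completes the proof of Lemma~\ref{lem:memory}.\myend

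\subsection{Complexity Analysis}

We need the fact that a short summary of a random table says almost nothing about the parity of several random cells. Bounds of this kind are known from random access codes~\cite{BRW}. We include a proof of the form we use.

\begin{lemma}\label{lem:xor}
Let $\tau$ be an integer with $1\le\tau\le M/(8k)$, let $\mathcal F$ be a non-empty family of at most $2^\tau$ functions $\bits^q\to\bits$, and let $J\subseteq\{1,\ldots,k\}$. For uniformly random $D$ and $a$,
\[ \EE_D\,\max_{F\in\mathcal F}\Bigl|\EE_a\,F(a)\,(-1)^{\sum_{j\in J}z(a)_j}\Bigr|\ \le\ \sqrt2\cdot2^{-|J|}. \]
\end{lemma}

\begin{proof}
Assume $J\neq\emptyset$, as the other case is trivial. Denote the inner expectation by $\Gamma_F(D)$, and expand $\Gamma_F(D)^{2\tau}$ using $2\tau$ independent addresses. Their requests with indices in $J$ name $2\tau|J|$ independent uniform cells. Averaged over $D$, the sign vanishes unless these cells can be grouped into equal pairs. There are at most $(2\tau|J|)^{\tau|J|}$ pairings, so
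\[ \EE_D\,\Gamma_F(D)^{2\tau}\le(2\tau|J|/M)^{\tau|J|}\le4^{-\tau|J|}. \]
By Jensen's inequality, $\EE_D\max_F|\Gamma_F(D)|\le(2^\tau\,4^{-\tau|J|})^{1/(2\tau)}$.
\myend
\end{proof}

Put
\[ t=\Bigl\lfloor\frac{M}{16k(2q+3)}\Bigr\rfloor=\Theta(M/\lambda^3),\qquad s=(h-1)t=\Theta(\Lambda M/\lambda^6). \]
Note that $t\ge 1$ and $s\le\Lambda^3$. Let $(x_\circ,x'_\circ)$ be the relay of phase $h$ for the literal ``the first bit is $1$''.

\begin{proposition}\label{prop:error}
Fix a program of length $s$. On the random graph $G$ of Section~\ref{sec:skel}, its result differs from $Z_G(x_\circ,x'_\circ)$ with probability at least $1/4$.
\end{proposition}

\begin{proof}
The {\em trace} of a world $w$ is the vector in $\bits^s$ whose bit $p$ tells whether $w$ belongs to the result of instruction $p$. Let $Y_i$ be the bitwise conjunction of the traces of all worlds in layers $1,\ldots,i$, with $Y_0=1^s$. Consider a world of layer $i$ at which the operands of instruction $p$ have bits $\alpha$ and $\beta$. According to the operation, bit $p$ of its trace is
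\begin{equation}\label{eq:rule}
\alpha\wedge\beta,\qquad \alpha\vee\beta,\qquad\text{or}\qquad(\neg\alpha\vee\beta)\wedge Y_{i-1}[p].
\end{equation}
The input bits at $(i,c,u)$ are given by a rule that depends only on $i$, $c$, $u$ and $D$. So~\eqref{eq:rule} defines a vector $T_i(c,u)$ for every triple $(i,c,u)$, whether or not it is a world, and for worlds this vector is the trace. Let $Y'_i$ be the conjunction of $Y_{i-1}$ with the traces of the decoys of layer $i$. Then
\begin{equation}\label{eq:Y}
Y_i=Y'_i\wedge\bigwedge_{c\text{ true of }a_i}T_i(c,u^{i,c}).
\end{equation}

Let $\mathcal E_i$ be the event that the decoys of layer $i$ mask all its potential messengers during the first $(i-1)t$ instructions:
\[ T_i(c,u^{i,c})[p]\ \ge\ Y'_i[p]\qquad\text{for all $c$ and all $p\le(i-1)t$}. \]
Let $\omega_i$ be the list of all choices made before $a_i$. It determines $D$, $T_i$, $Y'_i$ and whether $\mathcal E_i$ holds. The event $\mathcal E_1$ always holds. We claim that, for $1\le i<h$,
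\begin{equation}\label{eq:step}
\Pr[\mathcal E_i\text{ and not }\mathcal E_{i+1}]\le 8qs\,(3/4)^{k/2}.
\end{equation}

Fix $c$ and $p\le it$. For a key $u$ and an arbitrary address $a$, let $f_u(a)=1-T_{i+1}(c,u)[p]$, where $Y_i$ is computed by~\eqref{eq:Y} with $a$ in place of $a_i$. The functions $f_u$ are determined by $\omega_i$.

{\em The functions $f_u$ have short descriptions.} Suppose $\mathcal E_i$ holds. Then the first $(i-1)t$ bits of $Y_i$ do not depend on $a$. By~\eqref{eq:rule}, neither do those of $T_{i+1}(c,u)$. So $f_u$ is constant if $p\le(i-1)t$. Otherwise $p$ lies in the {\em window} of positions $(i-1)t+1,\ldots,it$, and $f_u$ is determined by the program together with:
\begin{itemize}
\item the window bits of $Y'_i$ and of the $2q$ vectors $T_i(c',u^{i,c'})$;
\item the bits at $(i+1,c,u)$ of the operands of window instructions that are not themselves computed in the window. There are at most $2t$ of them, and none depends on $a$.
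\end{itemize}
In either case, $f_u$ belongs to a family of at most $2^{(2q+3)t}$ functions that depends only on the program, $i$ and $p$. All products $f_uf_{u'}$ thus belong to a fixed family $\mathcal F$ of size at most $2^\tau$, where $\tau=2(2q+3)t\le M/(8k)$.

{\em They cannot tell messengers from decoys.} Let $\delta(a)=\EE_u\,f_u(a)(-1)^{\chi(u,z(a))}$, with $u$ uniform over all keys. We square it, as in the discrepancy method of~\cite{BNS}. For independent uniform keys $u,u'$, the set $J=\{j\ge1\mid u_j\ne u'_j\}$ is uniform. Hence, on $\mathcal E_i$,
\begin{align*}
\EE_a\,\delta(a)^2&=\EE_{u,u'}\,\EE_a\,f_u(a)f_{u'}(a)\,(-1)^{\chi(u,z(a))+\chi(u',z(a))}\\
&\le\EE_J\max_{F\in\mathcal F}\Bigl|\EE_a\,F(a)\,(-1)^{\sum_{j\in J}z(a)_j}\Bigr|.
\end{align*}
The last expression is non-negative and depends on $\omega_i$ only through $D$. By Lemma~\ref{lem:xor},
\begin{equation}\label{eq:bias}
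\EE\bigl[\mathbf 1_{\mathcal E_i}\,\EE_a\,\delta(a)^2\bigr]\le\sqrt2\,\EE_J\,2^{-|J|}=\sqrt2\,(3/4)^k.
\end{equation}

{\em The next messengers stay masked.} The event $\mathcal E_{i+1}$ fails at $(c,p)$ iff $Y'_{i+1}[p]=1$ and $f_u(a_i)=1$ for $u=u^{i+1,c}$. Condition on $\omega_i$ and $a_i$, which determine $Y'_{i+1}$. If $Y'_{i+1}[p]=1$, then $f_u(a_i)=0$ for all keys with $\chi(u,z^i)=0$, because these keys give decoys. Among the other half of the keys, the proportion with $f_u(a_i)=1$ is then $2|\delta(a_i)|$. So the conditional probability of failure is at most $2|\delta(a_i)|$.

Given $\omega_i$, the address $a_i$ is uniform on a set of density at least $3/4$, by Lemma~\ref{lem:adm}. By the Cauchy--Schwarz inequality and~\eqref{eq:bias}, the probability that $\mathcal E_i$ holds and $\mathcal E_{i+1}$ fails at $(c,p)$ is at most
\[ \tfrac83\,\EE\bigl[\mathbf 1_{\mathcal E_i}\,\EE_a|\delta(a)|\bigr]\le\tfrac83\bigl(\sqrt2\,(3/4)^k\bigr)^{1/2}\le4\,(3/4)^{k/2}. \]
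Summing over $2q$ literals and at most $s$ positions proves~\eqref{eq:step}.

{\em Conclusion.} We have $hq\le\Lambda$, $s\le\Lambda^3$ and $(3/4)^{k/2}\le\Lambda^{-5}$. Summing~\eqref{eq:step} over $i$ gives $\Pr[\mathcal E_h]\ge1-8/\Lambda\ge3/4$. On $\mathcal E_h$ we have $Y_h=Y'_h$, since $s=(h-1)t$. The trace of $\Root$ is then determined by $\omega_h$. By Lemma~\ref{lem:value}, however, $\Root\in Z_G(x_\circ,x'_\circ)$ iff the first bit of $a_h$ is $0$. Given $\omega_h$, each value of this bit has probability at most $(1/2)/(3/4)=2/3$. So the program errs with probability at least $\frac34\cdot\frac13=\frac14$.
\myend
\end{proof}

It remains to obtain one input that defeats all programs.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there are a poset $W$ of size $n^{O(1)}$, a fuzzy graph $G$ over $\Up(W)$ and vertices $x,x'$ such that:
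\begin{enumerate}
\item $G$ has at most $n$ vertices, at most $m$ non-zero edges, three edge labels and no vertex labels;
\item the cost of $Z_G(x,x')$ is $\Omega(mn/\log^{12}n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be a constant such that the network has at most $C\Lambda\lambda^2$ vertices and at most $C\Lambda\lambda^2+CM\lambda$ potential edges. Take the largest $\lambda$ with $2C\Lambda\lambda^2\le n$, and then the largest $\nu\le\lambda$ with $2CM\lambda\le m$. The value $\nu=1$ qualifies because $m\ge n$. The size bounds follow. Moreover, $\Lambda=\Theta(n/\log^2n)$ and $M=\Omega(\min\{\Lambda^2,m/\lambda\})=\Omega(m/\log^4n)$. Thus $s=\Omega(mn/\log^{12}n)$.

Run the random experiment $K$ times independently. All the resulting graphs have the same vertices and potential edges. Let $W$ be the disjoint union of the $K$ posets, and give each edge the union of its $K$ degrees. Both the algebra operations and the greatest fuzzy bisimulation are computed separately on each of the $K$ parts. By Proposition~\ref{prop:error}, a fixed program of length $s$ yields $Z_G(x_\circ,x'_\circ)$ with probability at most $(3/4)^K$.

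There are at most $(3(3n^2+s+2)^2)^s=2^{O(s\log n)}$ programs of length $s$. For a suitable $K=O(s\log n)$, some outcome therefore defeats them all. It also defeats all shorter programs, since they can be padded. Finally, $|W|\le K(2qh\,2^{k+1}+1)=n^{O(1)}$.
\myend
\end{proof}

\section{Computing Fuzzy Bisimulations over Heyting Algebras}\label{sec:upper}

We now allow any fixed signature and order the $n$ vertices linearly. We first work over $\Up(W)$. Suppose that each $Z_w$ is an equivalence relation, and let $U_k$ be the upward closed set of worlds at which it has at most $k$ classes. The {\em $k$-th slice} is $U_k\setminus U_{k-1}$. On a slice, $Z$ can be negated, much as variables can be negated in Berkowitz's monotone circuits for slice functions~\cite{Berkowitz}. This lets us replace matrix products by sorting.

Let $j$ range over the pairs $(r,y)\in\SE\times V$, in some linear order.

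\begin{lemma}\label{lem:slice}
For $1\le k<n$, there is a program of length $O(n^2\log n)$, independent of $W$, that takes $E$ and such a $Z$, and computes $U_k$, $U_{k-1}$ and elements $f(x,j)$, $g(x,j)$ with the following property. For $w$ in the $k$-th slice and $j=(r,y)$:
\begin{itemize}
\item $w\in f(x,j)$ iff $x$ has an $r$-successor in $G_w$ that lies in the $Z_w$-class of $y$;
\item $w\in g(x,j)$ iff $w\in f(x',j)$ for some $x'$ in the $Z_w$-class of $x$.
\end{itemize}
\end{lemma}

\begin{proof}
A world lies in $U_k$ iff it lies in at least $n-k$ of the $n$ sets $\bigvee_{x'<x}Z(x,x')$. Such thresholds have monotone circuits of size $O(n^2)$.

Let $w$ be in the slice. For $v\ge w$, either $Z_v=Z_w$ or $v\in U_{k-1}$. Hence $w\in(Z(x,x')\imp U_{k-1})$ iff $w\notin Z(x,x')$. Meets and joins act world by world. By De Morgan's laws, it thus suffices to give a Boolean circuit for $f$ and $g$ in which negation is applied only to bits that depend on $Z_w$ alone.

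Suppose that each vertex carries an $n$-bit vector, to be replaced by the disjunction of the vectors in its class. Sort the vertices lexicographically by their rows in the matrix of $Z_w$, moving the vectors along. A sorting network with $O(n\log n)$ comparators suffices~\cite{AKS}. Each comparator takes $O(n)$ gates, and its decision depends only on $Z_w$. The classes are now intervals of equal rows. One sweep in each direction spreads the disjunction over each interval, with $O(n^2)$ gates. Then undo the exchanges. For each $r$, applying this procedure to the columns of the adjacency matrix gives $f$, and applying it to the rows of $f$ gives $g$.
\myend
\end{proof}

Each round of Algorithm~\ref{alg} refines $Z$ by a single fuzzy set $\varphi$ of vertices. The set is chosen so that every unstable world of the current slice gains a class.

\begin{algorithm}[ht]
\caption{$\mathsf{ComputeHeytingBisimulation}$\label{alg}}
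\KwIn{a fuzzy graph $G$ with $n$ vertices over a Heyting algebra.}
\KwOut{the greatest fuzzy bisimulation of $G$.}
$Z(x,x'):=\bigwedge_{p\in\SV}(L(x)(p)\fequiv L(x')(p))$ for all $x,x'$\;
\ForEach{$k$ from $1$ to $n-1$}{
 compute $U_k$, $U_{k-1}$, $f$ and $g$ by the program of Lemma~\ref{lem:slice}\;
 $a(x,j):=(U_k\wedge g(x,j))\imp(U_{k-1}\vee f(x,j))$ for all $x,j$\;
 $b(j):=\bigwedge_{j'<j}\bigwedge_{x\in V}a(x,j')$ for all $j$, as successive prefix meets\;
 $\varphi(x):=\bigwedge_j\,(b(j)\imp a(x,j))$ for all $x$\;
 $Z(x,x'):=Z(x,x')\wedge(\varphi(x)\fequiv\varphi(x'))$ for all $x,x'$\;
}
\Return $Z$\;
\end{algorithm}

\begin{lemma}\label{lem:inv}
Let $G$ be over $\Up(W)$, and let $Z^*=Z_G$. After $k-1$ rounds of Algorithm~\ref{alg}, for every world $w$:
\begin{enumerate}
\item $Z_w$ is an equivalence relation that contains $Z^*_w$ and respects the vertex labels of $G_w$;
\item if $Z_w$ has fewer than $k$ classes, then it is a bisimulation of $G_w$.
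\end{enumerate}
\end{lemma}

\begin{proof}
Both assertions hold for $k=1$. Assume that they hold before round $k$. Call $(x,j)$ a {\em defect at $v$} if $v$ lies in the $k$-th slice and in $g(x,j)\setminus f(x,j)$. For $v$ in the slice, $Z_v$ is a bisimulation of $G_v$ iff there is no defect at $v$. By the definition of $\imp$, we have $w\notin a(x,j)$ iff $(x,j)$ is a defect at some $v\ge w$. As $b(j)$ is upward closed,
\begin{equation}\label{eq:phi}
w\notin\varphi(x)\quad\text{iff}\quad\text{for some $j$ and some $v\ge w$ in $b(j)$, $(x,j)$ is a defect at $v$.}
\end{equation}

The round intersects $Z_w$ with an equivalence relation. Let $(x,x')\in Z^*_w$ and $v\ge w$. The relation $Z^*_v$ is a bisimulation that contains $(x,x')$ and is contained in $Z_v$. So $(x,j)$ is a defect at $v$ iff $(x',j)$ is. By~\eqref{eq:phi}, $\varphi(x)$ and $\varphi(x')$ agree at all worlds $v\ge w$, and $(x,x')$ stays in $Z_w$. This proves the first assertion.

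For the second, only worlds $w\in U_k$ matter. If no $v\ge w$ has a defect, then $Z_w$ is a bisimulation and the round leaves it unchanged. This covers all $w\in U_{k-1}$. Otherwise $w$ lies in the slice. Choose a maximal $v\ge w$ that has a defect, and a defect $(x,j)$ at $v$ with the least $j$. Then $v\in b(j)$, and $v\notin b(j')$ for $j'>j$. By~\eqref{eq:phi}, for every $x'$, we have $v\notin\varphi(x')$ iff $(x',j)$ is a defect at $v$.

Since $v\in g(x,j)$, some $x'$ in the $Z_v$-class of $x$ has $v\in f(x',j)$. Thus $v\in\varphi(x')\setminus\varphi(x)$. Both $v$ and $w$ lie in the slice, so $Z_w=Z_v$ contains $(x,x')$. The round removes this pair from $Z_w$, which then has more than $k$ classes.
\myend
\end{proof}

\begin{theorem}\label{thm:upper}
Every fuzzy graph $G$ over a Heyting algebra $H$ has a greatest fuzzy bisimulation, and Algorithm~\ref{alg} computes it. For a fixed signature, the algorithm is a program of length $O(n^3\log n)$ that depends only on $n$.
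\end{theorem}

\begin{proof}
Each round takes $O(n^2\log n)$ operations. Suppose first that $H=\Up(W)$ is finite. By Lemma~\ref{lem:inv}, each final $Z_w$ is a bisimulation of $G_w$ if it has fewer than $n$ classes. Otherwise it is the identity, which is also a bisimulation. So $Z$ is a fuzzy bisimulation containing $Z_G$, and $Z=Z_G$.

For arbitrary $H$ we use the finite sublattice argument of McKinsey and Tarski~\cite{MT46}. Let $Z'$ be any fuzzy bisimulation of $G$; the constant $0$ is one. Let $H_0$ be the bounded sublattice generated by the degrees of $G$, the values of $Z'$ and all values computed by the program. It is finite and distributive, hence a Heyting algebra. Its implication agrees with that of $H$ whenever the result in $H$ lies in $H_0$. So the program runs identically over $H_0$, and conditions \eqref{eq:b1}--\eqref{eq:b3} keep their meaning. By the finite case, $Z$ is a fuzzy bisimulation and $Z'\le Z$.
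\myend
\end{proof}

\begin{corollary}\label{cor:real}
The two assertions of Theorem~\ref{thm:lower} can also be met by a graph over the Heyting algebra of open subsets of $\mathbb R$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, forming $Z_G$ commutes with homomorphisms of Heyting algebras. Hence a homomorphism cannot increase the cost of $Z_G(x,x')$, and an embedding preserves it. Add a least world to $W$, obtaining $W^+$, and keep the same sets as degrees. Restriction to $W$ is a homomorphism, so the cost over $\Up(W^+)$ is at least the cost over $\Up(W)$. Finally, for every finite poset with a least element, the algebra of its upward closed sets embeds into the algebra of open subsets of $\mathbb R$~\cite{MT44,BG}.
\myend
\end{proof}

\section{Conclusions}\label{sec:conc}

The near-linear complexity of fuzzy bisimulation under the G\"odel semantics does not carry over to all Heyting algebras. There, a single similarity degree can cost $\Omega(mn/\log^{12}n)$ meets, joins and implications. Consequently, no substitute for fuzzy partitions can be both built and queried with fewer such operations in total. Since $O(n^3\log n)$ operations always suffice for a fixed signature, the worst case in terms of $n$ is settled up to polylogarithmic factors.

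We have not tried to optimize the exponent $12$. For sparse graphs a polynomial gap remains: we do not know whether $mn\log^{O(1)}n$ operations always suffice.

\end{document}
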